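# Sharpness of the Affine Assumption: Deep Neural Networks and Empirical Risk Minimization Suffer from the Curse of Dimensionality for Kolmogorov Equations with Quadratic Drift

Claude

*Autonomous unpublished manuscript*

**Abstract.** Berner, Grohs, and Jentzen proved that empirical risk minimization (ERM) over ReLU networks learns put prices for $d$-dimensional Kolmogorov equations with affine coefficients from polynomially many samples, using polynomially many parameters. We show that degree one cannot be replaced by degree two, even for the heat equation with a drift. We construct a non-explosive quadratic drift with integer coefficients for which every ReLU network of constant accuracy needs $d^{cd}$ parameters, whatever its depth and weights. We also construct a family of such equations with a single unknown real parameter for which every learning method needs $d^{cd}$ samples. Both bounds are unconditional, and ERM attains both up to the constant in the exponent. The proofs rest on a diffusion that evaluates any Kalmár elementary predicate of its starting point, although all of its coordinates start at random and are driven by noise.

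## 1 Introduction

This section states the question, reviews what is known about it, and describes our results and their limits.

### 1.1 Problem statement

For $s\in(0,1]$ and $\mu:\mathbb R^d\to\mathbb R^d$ consider the uniformly parabolic Kolmogorov equation
$$\frac{\partial F}{\partial t}=\frac{s^2}{2}\Delta F+\mu\cdot\nabla F,\qquad F(0,x)=\varphi(x):=\min\{\max\{1-x_d,0\},1\}.\tag{1.1}$$
The initial value is a capped put on the last coordinate. The goal is to approximate $f_\mu:=F(1,\cdot)$ in the norm $\|\cdot\|$ of $L^2([1,2]^d)$.

We call $\mu$ a *quadratic cascade* if its components are polynomials of degree at most two and the coordinates split into ordered blocks with the following property: the drift of each block depends only on that block and the earlier ones, and it is affine in that block. Every affine drift is a cascade with one block. For a cascade, the equation
$$S^x(t)=x+\int_0^t\mu(S^x(u))\,du+sB(t)\tag{1.2}$$
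is a finite sequence of linear equations. It therefore has a unique global solution for every continuous path $B$. If $B$ is a Brownian motion, then $F(t,x)=\mathbb E[\varphi(S^x(t))]$ is the unique bounded classical solution of (1.1).

Let $X$ be uniform on $[1,2]^d$ and independent of $B$, and let $Y=\varphi(S^X(1))$. Then $f_\mu$ is the regression function of $(X,Y)$. As in [2], a ReLU network with architecture $\mathbf a=(d,a_1,\dots,a_{L-1},1)$ has $P(\mathbf a)=\sum_l a_l(a_{l-1}+1)$ parameters, and it is *clipped* if its output is truncated to $[-1,1]$.

Suppose that the drift $\mu$ and the diffusion coefficient $\sigma$ are affine and satisfy
$$\|\sigma(x)\|_2+\|\mu(x)\|_2\le K(1+\|x\|_2).\tag{1.3}$$
Berner, Grohs, and Jentzen [2, Theorem 1.1] show that ERM over clipped networks then reaches squared error $\varepsilon$ with $O(d\varepsilon^{-2})$ parameters and $O(d\varepsilon^{-4}\ln(d/\varepsilon))$ samples. For the put, their proof still gives polynomial size and sample bounds if $K$ grows polynomially in $d$, because $K$ enters only through the logarithm of the weight bound. They point out that their method reaches beyond affine coefficients. We ask whether it reaches the next polynomial degree.

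### 1.2 Deep learning and the curse of dimensionality

The approximation theory for affine coefficients [9] has been extended to Lipschitz drifts [12], to jump diffusions [7], and to stiff equations under a monotonicity condition [15]. For later analyses of the learning problem see [4, 22]. These results suggest that a linear parabolic equation has a solution that networks approximate well whenever its data are of this kind. Quadratic polynomials are approximated by very small networks [23], so (1.1) is a natural test of that principle.

The lower bounds we know of have a different form:

- Those in [6, 10] concern specific functions and networks of restricted depth.
- Those in [18, 23] concern worst cases over infinite-dimensional classes of functions or equations.
- The examples in [11] concern regularity and Euler schemes for degenerate equations.

For Lipschitz functions computable in exponential time, superpolynomial lower bounds at arbitrary depth would settle open problems in circuit complexity [21]. To our knowledge, no such bound was known for an explicit uniformly parabolic linear equation with polynomial coefficients.

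### 1.3 Kolmogorov equations as computing devices

Two standard routes to a lower bound are unavailable. Counting oscillations does not help, because the noise makes $f_\mu$ uniformly close to a function with polynomial Lipschitz constant (Appendix A.3). Counting equations does not help either, because there are only $2^{\mathrm{poly}(d)}$ quadratic drifts with small integer coefficients. We instead let the diffusion compute a function that is hard by definition.

Polynomial differential equations are known to simulate computation [8]. Iterated linear equations are known to capture the elementary functions [3], and quadratic gates drive the construction in [20]. Those constructions prepare the initial state. Here every coordinate starts uniformly in $[1,2]$ and receives Brownian noise until the final time. The new ingredient is a mechanism that recovers almost exact arithmetic under these conditions.

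We borrow three further ideas: Richardson's encoding of Diophantine equations by real inequalities [16], the choice of the lexicographically first hard function [13], and the storage of a table in one real number [19].

### 1.4 Contribution

Our main result determines the complexity of (1.1) for quadratic cascades up to the constant in the exponent.

**Theorem 1.1 (pricing of options with quadratic drift).** *There are $c,C,d_0\in(0,\infty)$ with the following property. For every $d\ge d_0$ there are quadratic cascades $\mu_d$ and $\mu_d^\theta=\mu_d'+\theta\mu_d''$, $\theta\in[0,4]$, with coefficients of modulus at most $d^{21}$. The coefficients of $\mu_d,\mu_d',\mu_d''$ are integers and can be computed in time polynomial in $d$. For every $s\in[1/d,1]$ the following hold.*

*(i) (Number of parameters.) Every ReLU network $\psi$, clipped or not, with $\|\psi-f_{\mu_d}\|^2\le1/20$ has at least $d^{cd}$ parameters. Its depth and its real weights are unrestricted.*

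*(ii) (Number of samples.) For every $m\le d^{cd}$ and every estimator $\widehat f$ based on $m$ independent copies of $(X,Y)$, there is $\theta\in[0,4]$ such that, under the drift $\mu_d^\theta$,*
$$\mathbb P\big[\|\widehat f-f_{\mu_d^\theta}\|^2\le1/20\big]\le\exp(-d^{cd}).$$
*This remains true if the estimator chooses the starting points adaptively in $\mathbb R^d$.*

*(iii) (Sharpness.) For all $\varepsilon,\varrho\in(0,1)$ and every quadratic cascade with coefficients of modulus at most $d^{21}$, ERM over a suitable class of clipped ReLU networks with $(d/\varepsilon)^{Cd}$ parameters reaches squared error $\varepsilon$ with probability $1-\varrho$ from $(d/\varepsilon)^{Cd}(1+\ln\varrho^{-1})$ samples.*

Thus at degree two, deep networks do no better than a grid, up to the constant in the exponent. The failure is not caused by large coefficients.

**Corollary 1.2 (dimension-free growth).** *There is $K\in(0,\infty)$ such that, for all large $d$ and $\sigma=sI$ with $s=d^{-1/2}$, there are quadratic cascades satisfying*
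$$\|\sigma\|_2+\|\mu(x)\|_2\le K(1+\|x\|_2^2)$$
*for which items (i) and (ii) hold with $\exp(d^{1/20})$ in place of $d^{cd}$.*

This setting differs from that of [2, Theorem 1.1] only in the degree of the drift and the corresponding exponent in (1.3). Both results are proved in Subsection 3.4.

### 1.5 Extensions

Our examples are not market models. Their paths are finite, but they reach towers of exponentials whose height grows with $d$, and we claim no moment bounds. The examples therefore say nothing about quadratic drifts with polynomially bounded moments.

Very large excursions cannot be avoided, however. Proposition 3.5 shows that any family satisfying item (ii) must leave a cube of doubly exponential side length with probability bounded away from zero. We have not tried to close the gap between that size and ours.

### 1.6 Outline

Section 2 constructs the diffusion. Section 3 derives the lower bounds and complements them with upper bounds. The longer proofs are in Appendix A.

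## 2 Results on diffusions with quadratic drift

We first turn a predicate into the question of whether an exponential polynomial becomes negative. We then build a cascade that answers this question.

### 2.1 Elementary predicates as exponential polynomials

Write $\exp_h$ for the $h$-fold iterated exponential. A function on $\mathbb N_0^2$ is *elementary* in the sense of Kalmár if it can be computed in time $\exp_h$ of the input length for some fixed $h$; see [17].

**Setting 2.1 (predicates on a grid).** Let $g:\mathbb N_0^2\to\{0,1\}$ be elementary and let $\theta\in[0,4]$. Constants $C$ depend only on $g$, and $n\in\mathbb N$ is sufficiently large depending only on $g$. Put
$$M=n^n,\qquad Q=n^9,\qquad\delta=1/Q,\qquad A=n^{10}.$$
For $N=\sum_{i=1}^nN_in^{n-i}$ with digits $N_i\in\{0,\dots,n-1\}$ define
$$\mathcal C_N(\epsilon)=\prod_{i=1}^n\Big[1+\frac{N_i}n+\epsilon,\ 1+\frac{N_i+1}n-\epsilon\Big]\qquad(\textit{cell}).$$
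Call $N$ *accepted* if $g(N,n)=1$ and $\cos(\theta8^N)\ge1/2$. Call it *rejected* if $g(N,n)=0$ or $\cos(\theta8^N)\le0$.

**Lemma 2.2 (encoding by an exponential polynomial).** *Assume Setting 2.1. There are integers $h\le C$ and $k,\nu\le Cn$ and a function $G:\mathbb R\times\mathbb R^n\times\mathbb R^k\to[-1,\infty)$ with the following properties.*

*(i) If $N$ is accepted and $Q\xi\in\mathcal C_N(0)$, then there is $z$ with $\|z\|_\infty\le\exp_h(n)$ such that $G\le-1/2$ within $\ell^\infty$-distance $1/\exp_h(n)$ of $(\delta,\xi,z)$.*

*(ii) If $G(\tau,\xi,z)<1$, then $|Q\tau-1|\le n^{-5}$, and $Q\xi\notin\mathcal C_N(n^{-5})$ for every rejected $N$.*

*(iii) We have $G=\ell\cdot\Phi$, where $\Phi:\mathbb R^{1+n+k}\to\mathbb R^\nu$ satisfies $\partial_j\Phi=\mathsf D_j\Phi$ for constant matrices $\mathsf D_0,\dots,\mathsf D_{n+k}$. Moreover $\|\sum_jr_j\mathsf D_j\|_{\mathrm{op}}\le C\|r\|_\infty$ for all $r$.*

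*(iv) The vectors $\Phi(0)\in\{0,1\}^\nu$ and $\ell\in\mathbb Z^\nu$ do not depend on $\theta$, and $\|\ell\|_\infty\le Cn^{20}$. The entries of $\mathsf D_j$ have the form $a+b\theta$ with integers $|a|,|b|\le C$. All these integers can be computed in time polynomial in $n$.*

The proof is in Appendix A.1. Item (ii) holds for every $z\in\mathbb R^k$, so a search through $z$ need not be controlled in order to avoid false positives.

### 2.2 A cascade that evaluates the predicate

**Setting 2.3 (the cascade).** Assume Setting 2.1 and take the objects of Lemma 2.2. Let $s,\kappa\in[e^{-n},1]$, let $l_j=h+5j$ for $0\le j\le k$, and let $J=l_k+8$.

The first $n$ coordinates $S_1,\dots,S_n$ are the *inputs*. They are followed by any number of *idle* coordinates. Both kinds have zero drift. Let $Z_0$ be either the constant $A$, or $A^{-1}$ times the sum of $A^2$ idle coordinates. The remaining coordinates are listed in order below, with $\mathbb C$ identified with $\mathbb R^2$.

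| Coordinates | Drift | Role |
|---|---|---|
| $Z_j\in\mathbb R$, $1\le j\le J$ | $Z_{j-1}Z_j$ | amplifier |
| $W_j\in\mathbb C$, $1\le j\le k$ | $(Z_{l_j+2}+\mathrm iZ_{l_j})W_j$ | oscillators |
| $R\in\mathbb R$ | $Z_{J-1}R-\frac1nZ_0Z_J$ | switch |
| $U\in\mathbb R$ | $RU$ | pulse |
| $V\in\mathbb R^\nu$ | $\sum_jr_j\mathsf D_jV+\kappa U\Phi(0)$ | evaluator |
| $q\in\mathbb R$ | $-\kappa(\ell\cdot V)q$ | detector |
| $O\in\mathbb R$ | $U-q^2$ | output |

Here $r=(r_0,\dots,r_{n+k})=(1,S_1,\dots,S_n,\operatorname{Re}W_1,\dots,\operatorname{Re}W_k)$. This defines a quadratic cascade $\mu$ with at most $Cn$ non-idle coordinates.

**Theorem 2.4 (put prices evaluate elementary predicates).** *Assume Setting 2.3. Let $x\in[1,2]^d$ satisfy $(x_1,\dots,x_n)\in\mathcal C_N(n^{-3})$. Then $f_\mu(x)\ge1-1/n$ if $N$ is accepted, and $f_\mu(x)\le1/n$ if $N$ is rejected.*

The proof is in Appendix A.2. The idea is as follows. Put $\zeta(t)=\int_0^tr$. By Duhamel's formula,
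$$\ell\cdot V(t)=\kappa\int_0^tU(u)\,G\big(\zeta(t)-\zeta(u)\big)\,du+\text{effect of initial value and noise}.$$
The switch changes sign at an early time $t^*$. This makes $U$ a very tall and very narrow pulse at $t^*$. From then on $\ell\cdot V(t)$ is essentially a huge multiple of $G(\zeta(t)-\zeta(t^*))$, and both the random initial value and the noise are negligible.

The identity holds for any path $\zeta$, so the oscillators need no calibration. They only have to move $\zeta$ through a large box. If $G$ becomes negative on the way, the detector grows enough to outweigh the pulse, and the put ends in the money.

## 3 Applications to the numerical approximation of high-dimensional PDEs

For $x\in[1,2]^d$ let $N(x)$ be the index of the cell containing $(x_1,\dots,x_n)$, which is defined almost everywhere. For a measurable $f$ and a *table* $\chi:\{0,\dots,M-1\}\to\{0,1\}$ put
$$\operatorname{dis}(f,\chi)=\mathbb P\big[\mathbb 1_{\{f(X)>1/2\}}\ne\chi(N(X))\big].$$
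We say that the cascade *realizes* $\chi$ if $N$ is accepted whenever $\chi(N)=1$ and rejected whenever $\chi(N)=0$.

**Lemma 3.1 (from squared error to disagreement).** *Assume Setting 2.3.*

*(i) If $\mu$ realizes $\chi$ and $\|f-f_\mu\|^2\le1/20$, then $\operatorname{dis}(f,\chi)<1/4$.*

*(ii) For fixed $f$, at most a fraction $e^{-M/8}$ of all tables satisfy $\operatorname{dis}(f,\chi)<1/4$.*

*Proof.* The sets $\mathcal C_N(n^{-3})$ have total measure at least $1-2/n$. On them, disagreement implies $|f-f_\mu|\ge1/2-1/n$ by Theorem 2.4. Hence
$$\operatorname{dis}(f,\chi)\le\frac2n+\frac1{20}\Big(\frac12-\frac1n\Big)^{-2}<\frac14.$$
For a uniformly random $\chi$, the quantity $\operatorname{dis}(f,\chi)$ is an average of $M$ independent $[0,1]$-valued variables with mean $1/2$. Hoeffding's inequality gives (ii). ∎

### 3.1 A lower bound on the number of parameters

**Theorem 3.2 (an explicit equation without small networks).** *There is an elementary $g$ such that, in Setting 2.3 with $\theta=0$, every clipped or unclipped ReLU network $\psi$ with $\|\psi-f_\mu\|^2\le1/20$ has more than $M^{1/3}$ parameters.*

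*Proof.* Call a table *easy* if it equals $N\mapsto\mathbb 1_{\{\psi(N_1,\dots,N_n)>1/2\}}$ for a network $\psi$ with $n$ inputs and at most $p=M^{1/3}$ parameters. There are at most $2^p$ architectures of this size. Each has VC dimension $O(p^2)$ [1]. By Sauer's lemma there are at most $2^p(M+1)^{O(p^2)}=e^{o(M)}$ easy tables.

By Hoeffding's inequality, at most a fraction $e^{-M/8}$ of all tables differ from a given one in fewer than $M/4$ entries. So for large $n$ some table differs from every easy table in at least $M/4$ entries. Let $g(\cdot,n)$ be the lexicographically first such table. Put $g(N,n)=0$ if none exists or if $N\ge M$.

The statement that a given architecture produces a given table is an existential sentence over the reals. It has one variable for each parameter and one for each pair of a neuron and a grid point. Its length is polynomial in $M$, and it can be decided in time doubly exponential in a polynomial of that length [5]. Exhaustive search over tables and architectures therefore shows that $g$ is elementary.

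For $\theta=0$ the cascade realizes $g(\cdot,n)$. If $\|\psi-f_\mu\|^2\le1/20$, then $\operatorname{dis}(\psi,g(\cdot,n))<1/4$ by Lemma 3.1. Clipping does not affect this quantity, so we may remove it.

Write $X_i=1+(N_i+\upsilon_i)/n$ for $i\le n$, with $\upsilon_i\in[0,1)$. The digits are uniform and independent of $(\upsilon,X_{n+1},\dots,X_d)$. By Fubini's theorem we can fix the latter variables so that disagreement occurs at fewer than $M/4$ values of $N$. Absorbing them into the first layer gives a network in the digits with no more parameters than $\psi$. Its table cannot be easy, so $\psi$ has more than $p$ parameters. ∎

### 3.2 A lower bound on the number of samples

**Theorem 3.3 (one unknown coefficient).** *Assume Setting 2.3 with $g\equiv1$, and write $\mu^\theta$ for the drift. Consider a possibly randomized estimator $\widehat f$ that chooses $m$ starting points adaptively. For each point $x$ it observes $\varphi(S^x(1))$, generated with a fresh Brownian motion. Then there is $\theta\in[0,4]$ with*
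$$\mathbb P_\theta\big[\|\widehat f-f_{\mu^\theta}\|^2\le1/20\big]\le(3/s)^me^{-M/8}.$$

*Proof.* For a table $\chi$ put
$$\theta_\chi=\pi\sum_{N<M}(1-\chi(N))\,8^{-N}\in[0,4].$$
Modulo $2\pi$, the number $\theta_\chi8^N$ lies in $\pi(1-\chi(N))+[0,\pi/7]$. Hence $\mu^{\theta_\chi}$ realizes $\chi$.

No drift depends on $O$. So $O(1)$ is the sum of $sB_d(1)$ and an independent random variable. Let $\lambda$ be the average of the point masses at $0$ and $1$ and Lebesgue measure on $(0,1)$. For every starting point and every $\theta$, the label has density at most $3/s$ with respect to $\lambda$.

Conditionally on the estimator's randomness, the $m$ labels therefore have joint density at most $(3/s)^m$ with respect to $\lambda^{\otimes m}$. By Lemma 3.1(i), the probability of success at $\theta_\chi$ is at most
$$(3/s)^m\,\mathbb P_0[\operatorname{dis}(\widehat f,\chi)<1/4],$$
where under $\mathbb P_0$ the labels are drawn independently from $\lambda$. The law $\mathbb P_0$ does not depend on $\chi$. Averaging over $\chi$ and applying Lemma 3.1(ii) proves the claim. ∎

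### 3.3 Upper bounds

The first result below shows that the two lower bounds have the right order.

**Proposition 3.4 (ERM at grid complexity).** *There is an absolute constant $C$ with the following property. Let $K\ge1$, $s\in[1/d,1]$, and $\varepsilon,\varrho\in(0,1)$, and put $p=(2Kd/\varepsilon)^{Cd}$. There is a class of clipped ReLU networks with at most $p$ parameters such that, for every quadratic cascade with coefficients in $[-K,K]$, ERM with $m\ge p(1+\ln\varrho^{-1})$ samples reaches squared error $\varepsilon$ with probability $1-\varrho$.*

The second shows that large excursions are necessary for a bound such as Theorem 3.3.

**Proposition 3.5 (moderate paths imply few samples).** *Let $K,s,\varepsilon,\varrho$ be as above and let $\Lambda\ge3$. Let $\mathcal M$ be a set of quadratic cascades with coefficients in $[-K,K]$, each of which satisfies*
$$\mathbb P\Big[\sup_{t\le1}\|S^X(t)\|_\infty>\Lambda\Big]\le\varepsilon/8.$$
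*Then there is a finite class of functions over which ERM reaches squared error $\varepsilon$ with probability $1-\varrho$, for every $\mu\in\mathcal M$, provided that*
$$m\ge C\varepsilon^{-2}\big(d^3\ln(Kd\Lambda/\varepsilon)+\ln(2/\varrho)\big).$$

Both proofs are in Appendix A.3.

### 3.4 Pricing of high-dimensional options

*Proof of Theorem 1.1.* Take $Z_0=A$, $\kappa=1$, and $n=\lfloor d/C\rfloor$, where $C$ is large enough for the cascade to fit into $\mathbb R^d$. Fill the remaining dimensions with idle coordinates. Since $Z_0/n=Q$ is an integer, Lemma 2.2(iv) gives the assertions about the coefficients.

Item (i) is Theorem 3.2, because $M^{1/3}=n^{n/3}\ge d^{cd}$. For $m\le M/(16\ln(3d))$ the bound in Theorem 3.3 is at most $e^{-M/16}$. This gives item (ii) after decreasing $c$. Item (iii) is Proposition 3.4. ∎

*Proof of Corollary 1.2.* Take $n=\lfloor(d/2)^{1/20}\rfloor$ and $\kappa=n^{-21}$. There is room for $A^2=n^{20}$ idle coordinates, so we can use the second choice of $Z_0$. Then $|Z_0|\le\|x\|_2$, and both $\|\kappa\ell\|_2$ and $\|\kappa\Phi(0)\|_2$ are bounded by a constant.

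By Lemma 2.2(iii), each of the seven groups of coordinates in Setting 2.3 has drift of Euclidean norm at most $C(1+\|x\|_2^2)$. Also $\|\sigma\|_2=1$. Theorems 3.2 and 3.3 now apply, and both $M^{1/3}$ and $M/(16\ln(3d))$ exceed $\exp(d^{1/20})$ for large $d$. ∎

## Appendix A. Proofs

### A.1 Encoding by an exponential polynomial

We use the following theorem of Mazzanti [14], stated with a redundant list of operations.

> Every elementary function is obtained from its arguments and from constants by finitely many applications of $a+b$, $ab$, $\max\{a-b,0\}$, $\lfloor a/(b+1)\rfloor$, and $2^a$.

*Proof of Lemma 2.2.* **Step 1: a fixed system of equations.** Fix such a term for $g$ and introduce an unknown in $\mathbb N_0$ for each subterm. With further unknowns $v,v'\in\mathbb N_0$:

- $u=\max\{a-b,0\}$ is expressed by $u+b=a+v$ and $uv=0$;
- $u=\lfloor a/(b+1)\rfloor$ is expressed by $a=u(b+1)+v$ and $v+v'=b$.

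Require the value of the term to be $1$. Denote its two arguments by $y_1,y_2$, and add equations forcing $y_3=y_2^2$ and $y_4=8^{y_1}$.

We obtain a system $\mathcal S$ in $y\in\mathbb N_0^p$ that does not depend on $n$. Each equation is either polynomial with integer coefficients or of the form $y_a=2^{y_b}$. The system has a solution with $(y_1,y_2)=(N,n)$ if and only if $g(N,n)=1$. For $N<M$, this solution satisfies $\|y\|_\infty\le\exp_{h_0}(n)$, where $h_0\ge2$ depends only on $g$.

**Step 2: definition of $G$.** Now let $y$ be real, and consider the following *residuals*. The vector $z$ consists of all variables in them other than $\tau$ and $\xi$.

(a) $\sin\alpha$, $\ \alpha-3-\sin^2\alpha'$, and $e^\beta-2$.

(b) $u_w-\alpha w$ and $\sin u_w$, for each variable $w\in\{y_1,\dots,y_p,m_1,\dots,m_n\}$.

(c) $v_j-\beta y_j$ and $y_j-(v_j')^2$, for $j\le p$.

(d) $\mathfrak p(y)$ for each polynomial equation $\mathfrak p(y)=0$ of $\mathcal S$; $\ y_a-e^{v_b}$ for each equation $y_a=2^{y_b}$; $\ y_2-n$; and $2\cos(\theta y_4)-1-\gamma_0^2$.

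(e) $Q\tau-1$; and for $i\le n$, both $nQ\xi_i-n-m_i-\sin^2\gamma_i$ and $\sigma_i-n\sigma_{i-1}-m_i$, where $\sigma_0:=0$ and $\sigma_n:=y_1$.

For an integer $C_0$ to be chosen, put
$$G=-1+C_0\prod_{j=1}^p\big(e^{4y_j}+e^{-4y_j}\big)\sum_{\text{residuals }\rho}\rho^2.$$

**Step 3: item (ii).** If $G<1$, then every residual has modulus at most
$$\eta:=(2/C_0)^{1/2}e^{-2\|y\|_1}.$$
Until $C_0$ is fixed, the constants $C$ do not depend on it.

By (a), $|\alpha-\pi|+|\beta-\ln2|\le C\eta$. By (b), each variable $w$ listed there satisfies
$$|w-\widehat w|\le C\eta(1+|w|),\tag{A.1}$$
where $\widehat w$ is a nearest integer. By (c), $\widehat y_j\ge0$ and
$$|e^{v_j}-2^{\widehat y_j}|\le C\eta(1+\|y\|_1)2^{\|y\|_1}\le CC_0^{-1/2}.$$
Similarly, $|\mathfrak p(\widehat y)|\le C\eta(1+\|y\|_1)^C\le CC_0^{-1/2}$.

At $\widehat y$, the two sides of each equation of $\mathcal S$ are integers. We can therefore fix $C_0$, depending only on $g$, so that $\widehat y$ solves $\mathcal S$, $\widehat y_2=n$, and $\cos(\theta\widehat y_4)>0$. Then $\widehat y_3=n^2$, so $\eta\le e^{-n^2}$. In particular $|Q\tau-1|\le n^{-5}$.

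Suppose that $Q\xi\in\mathcal C_N(n^{-5})$. By (e), $|m_i-N_i|\le1-n^{-4}+\eta$. Together with (A.1), this gives $\widehat m_i=N_i$ and $|m_i-N_i|\le Cn\eta$. The recursion for $\sigma_i$ then gives
$$|y_1-N|\le Cn^{n+1}\eta<1/2.$$
Hence $\widehat y_1=N$, $g(N,n)=1$, and $\cos(\theta8^N)>0$. So $N$ is not rejected.

**Step 4: items (iii) and (iv).** Expand $G$ without collecting terms. It becomes a sum of at most $Cn$ products with integer coefficients of modulus at most $Cn^{20}$. Each product has at most $C$ factors. Each factor is an entry of one of the vectors
$$(w,1),\qquad(e^{w},e^{-w}),\qquad(\cos w,\sin w),\qquad(\cos\theta w,\sin\theta w),$$
where $w$ is one of the variables.

Each of these vectors solves a linear differential equation in $w$ with matrix entries in $\{0,\pm1,\pm\theta\}$, and it lies in $\{0,1\}^2$ at $w=0$. For each product, take the tensor product of the vectors belonging to its factors. Let $\Phi$ be the concatenation of these tensor products.

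The resulting matrices $\mathsf D_j$ are block diagonal with blocks of bounded size. Each block is nonzero for at most $C$ indices $j$. This proves (iii) and (iv).

**Step 5: item (i).** Let $N$ be accepted, $\tau=\delta$, and $Q\xi\in\mathcal C_N(0)$. Take $\alpha=\pi$, $\beta=\ln2$, $m_i=N_i$, and the solution $y$ from Step 1. The other variables can then be chosen so that all residuals vanish and $\|z\|_\infty\le4\exp_{h_0}(n)$.

At this point $G=-1$. By the expansion in Step 4, within $\ell^\infty$-distance one of the point,
$$\|\nabla G\|_1\le Cn^{21}\exp\big(C\exp_{h_0}(n)\big)\le\tfrac12\exp_{h_0+2}(n).$$
Take $h=h_0+2$. ∎

### A.2 Analysis of the cascade

*Proof of Theorem 2.4.* Put $\Lambda_j=\exp_j(A)$ and $I_j(t)=\int_0^tZ_j$. Define
$$\Lambda=\Lambda_{l_k+4},\qquad\Gamma=e^{e^\Lambda},\qquad\Theta=e^\Gamma=\Lambda_{J-1},\qquad\omega=\Lambda^{-2},\qquad t_0=\delta/20.$$
Integrals of $C^1$ functions against continuous paths are understood pathwise, through integration by parts.

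**Step 1: a good event.** Consider the following real Brownian motions:

- those driving the inputs, $Z_1,\dots,Z_J$, $R$, $U$, $V$, and $O$;
- the real and imaginary parts of $\widetilde B_j=\int_0^\cdot e^{-\mathrm iI_{l_j}}\,dB^{W_j}$, which is a planar Brownian motion by Lévy's characterization;
- if $Z_0$ is not constant, the process $(Z_0-Z_0(0))/s$.

Let $\Omega_0$ be the event that each of them has modulus at most $n^{-4}$ on $[0,20\delta]$ and at most $n$ on $[0,1]$. Then
$$\mathbb P[\Omega_0^c]\le Cne^{-n/40}\le\frac1{2n}.$$
The event $\Omega_0$ is independent of the Brownian motion driving $q$. We work on $\Omega_0$ from now on. There $A/2\le Z_0\le3A$ on $[0,1]$.

Let $b$ be $s$ times one of these paths. Let $I$ be a nondecreasing $C^1$ function with $I(0)=0$ and $I(20\delta)\ge n$. Integration by parts gives, for $t\in[0,1]$,
$$\Big|\int_0^te^{-I}db\Big|\le n^{-4}+ne^{-n}\le2n^{-4},\qquad\Big|\int_t^1e^{-I}db\Big|\le2ne^{-I(t)}.\tag{A.2}$$

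**Step 2: the amplifier.** We claim that, for $1\le j\le J$,
$$\tfrac12\le e^{-I_{j-1}}Z_j\le3\ \text{ and }\ Z_j\le\tfrac14\Lambda_{j+1}\ \text{ on }[0,1],\qquad Z_j\ge\Lambda_{j-1}^2\ \text{ on }[t_j,1],\tag{A.3}$$
where $t_j=(1-2^{-j})t_0$ for $j\ge1$. We argue by induction.

The bounds on $Z_{j-1}$ show that $I_{j-1}$ is increasing and $I_{j-1}(20\delta)\ge n$. Since
$$Z_j(t)=e^{I_{j-1}(t)}\Big(Z_j(0)+\int_0^te^{-I_{j-1}}db\Big),$$
the first assertion follows from (A.2). The second follows from $Z_0\le\Lambda_1/4$ and $3e^{\Lambda_j/4}\le\Lambda_{j+1}/4$.

For the third, $Z_1\ge\frac12e^{n/80}\ge A^2$ on $[t_1,1]$. If the bound holds for $j$ and $t\ge t_{j+1}$, then
$$I_j(t)\ge t_02^{-j-1}\Lambda_{j-1}^2\ge3\Lambda_{j-1},$$
because $\Lambda_{j-1}\ge2^{j-1}A$. Hence $Z_{j+1}(t)\ge\Lambda_j^2$. This proves (A.3).

**Step 3: the oscillators.** Fix $j$ and write $l=l_j$. The process $e^{-\mathrm iI_l}W_j$ has real growth rate $Z_{l+2}$ and noise $s\widetilde B_j$. By (A.2),
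$$W_j=e^{I_{l+2}+\mathrm iI_l}\vartheta,\qquad|\vartheta-W_j(0)|\le4n^{-4}.$$
Since $\sqrt2\le|W_j(0)|\le2\sqrt2$, we get
$$|W_j|\le3e^{I_{l+2}}\le\Lambda_{l_j+4},\qquad\|r\|_\infty\le\Lambda\qquad\text{on }[0,1].\tag{A.4}$$

We next prove the following *sweeping property*. Let $\mathcal I\subset[t_0,1]$ be an interval of length $\lambda_j:=10/\Lambda_{l_j-1}^2$, and let $0\le u\le\min\mathcal I$. Then $t\mapsto\int_u^t\operatorname{Re}W_j$ takes every value in $[-\Lambda_h,\Lambda_h]$ on $\mathcal I$.

By (A.3), the phase $I_l+\arg W_j(0)$ increases by at least $10>2\pi+1$ on $\mathcal I$. So there is a subinterval $[t',t'']$ on which it runs through $[0,1]$ modulo $2\pi$, and another on which it runs through $[\pi,\pi+1]$. With the corresponding sign,
$$\pm\operatorname{Re}W_j\ge\tfrac12e^{I_{l+2}}\quad\text{on }[t',t''].$$
The upper bound on $Z_l$ gives $t''-t'\ge4/\Lambda_{l+1}$. The lower bound on $Z_{l+2}$ gives $I_{l+2}\ge I_{l+2}(t')+2\Lambda_{l+1}$ on the second half of $[t',t'']$. Therefore
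$$\pm\int_u^{t''}\operatorname{Re}W_j\ge e^{I_{l+2}(t')}\Big(\frac{e^{2\Lambda_{l+1}}}{\Lambda_{l+1}}-3\Big)\ge\Lambda_h.$$
The intermediate value theorem proves the sweeping property.

**Step 4: the switch.** Let $b$ be the noise of $R$. Put $\widehat R=e^{I_{J-1}}\phi$, where
$$\phi(t)=R(0)+\int_0^1e^{-I_{J-1}}db-\frac1n\int_0^tZ_0\,e^{-I_{J-1}}Z_J.$$
Variation of constants and (A.2) give $|R-\widehat R|\le2n$. By (A.2) and (A.3),
$$\phi(0)\in[1/2,3],\qquad-\phi'\in[Q/4,9Q].$$
So $\widehat R$ changes sign exactly once, from positive to negative, at a time $t^*\in[\delta/18,12\delta]$. Since $e^{I_{J-1}}\ge\Theta^2/3$ on $[t_0,1]$, we also have
$$|\widehat R(t)|\ge\Theta^2|t-t^*|\qquad\text{for }t\in[t_0,1].\tag{A.5}$$

**Step 5: the pulse.** Let $L(t)=\int_0^tR$ and $\widehat L(t)=\int_0^t\widehat R$, and now let $b$ be the noise of $U$. Then
$$U(t)=\widehat U(t)+\int_{t^*}^te^{L(t)-L(u)}db(u),\qquad\widehat U(t):=e^{L(t)}\Big(U(0)+\int_0^{t^*}e^{-L}db\Big).$$
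The function $\widehat L$ increases up to $t^*$ and decreases afterwards.

Between $t^*$ and $t$, the function $u\mapsto e^{L(t)-L(u)}$ is thus bounded by $e^{2n}$ and has total variation at most $e^{2n}(1+2n)$. Consequently
$$|U-\widehat U|\le e^{3n}.\tag{A.6}$$
On $[0,t^*]$ we have $|L-\widehat L|\le2nt^*\le1$. There $e^{-L}$ is bounded by $e$ and has total variation at most $2e$, while $|b|\le n^{-4}$. It follows that $\widehat U(0)\ge1/2$, and hence $\widehat U>0$.

Let $E=\int_0^1\widehat U$. Suppose that $|u-t^*|\ge\omega$, and let $u'$ lie on the same side of $t^*$ with $|u'-t^*|\le\omega/2$. By (A.5),
$$L(u')-L(u)\ge\Theta^2\omega^2/4-2n\ge\Theta.$$
Integrating $\widehat U(u)\le e^{-\Theta}\widehat U(u')$ over $u'$ gives $\widehat U(u)\le2\Lambda^2e^{-\Theta}E\le e^{-\Theta/2}E$. Integrating this over $u$, and separately taking $u=0$, we obtain
$$\int_{|u-t^*|\ge\omega}\widehat U(u)\,du\le e^{-\Theta/2}E,\qquad E\ge\tfrac12e^{\Theta/2}.\tag{A.7}$$

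**Step 6: the evaluator.** Recall that $\zeta(t)=\int_0^tr$. By Lemma 2.2(iii), the function $t\mapsto\Phi(\zeta(t)-\zeta(u))$ solves the homogeneous equation $\dot v=\sum_jr_j\mathsf D_jv$ with value $\Phi(0)$ at $t=u$. Hence
$$V(t)=\kappa\int_0^t\widehat U(u)\,\Phi(\zeta(t)-\zeta(u))\,du+\widetilde V(t).$$
Here $\widetilde V$ solves the equation for $V$ with the same initial value and noise, but with $U-\widehat U$ in place of $U$.

By (A.4), (A.6), and Gronwall's inequality,
$$\|\widetilde V\|_2\le\sqrt\nu\,(2+n+e^{3n})e^{C\Lambda},\qquad\|\Phi(\zeta(t)-\zeta(u))\|_2\le\sqrt\nu\,e^{C\Lambda}.$$
Put
$$\Pi=\kappa\,\ell\cdot V,\qquad H(t)=\int_0^t\widehat U(u)\,G(\zeta(t)-\zeta(u))\,du.$$
For $0\le u\le t\le1$ we conclude that
$$|\Pi(t)-\kappa^2H(t)|\le\Gamma,\qquad|G(\zeta(t)-\zeta(u))|\le\Gamma.\tag{A.8}$$

Now condition on all Brownian motions except the one driving $q$. Then $\Pi$ and $E$ are deterministic, and
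$$q(t)=e^{-\int_0^t\Pi}q(0)+s\int_0^te^{-\int_u^t\Pi}\,dB^q(u)\tag{A.9}$$
is a Gaussian process. By (A.6), the output satisfies
$$\Big|O(1)-E+\int_0^1q^2\Big|\le2+n+e^{3n}.\tag{A.10}$$

**Step 7: rejected cells.** Let $N$ be rejected. We claim that $G(\zeta(t)-\zeta(u))\ge1$ whenever $u\le t^*+\omega$ and $u\le t\le1$.

Suppose not. Lemma 2.2(ii) gives $|Q(t-u)-1|\le n^{-5}$, so $t\le14\delta$. On $[0,14\delta]$ each input $S_i$ stays within $n^{-4}$ of $x_i$. Hence $Q\int_u^tS_i$ is within $2n^{-4}$ of $x_i$ for every $i$. The vector of these numbers lies in $\mathcal C_N(n^{-5})$, which contradicts Lemma 2.2(ii).

The claim gives $H(t)\ge0$ for $t\le t^*+\omega$. For larger $t$, the claim, the bound $G\ge-1$, and (A.7) give
$$H(t)\ge(1-2e^{-\Theta/2})E\ge0.$$
Thus $\Pi\ge-\Gamma$ on $[0,1]$.

By (A.9), the conditional expectation of $q(t)^2$ is at most $5e^{2\Gamma}=5\Theta^2$. So $\int_0^1q^2\le\Theta^3$ with conditional probability at least $1-5/\Theta$. In that case (A.7) and (A.10) give $O(1)\ge1$, and the payoff is $0$. Together with Step 1, this proves $f_\mu(x)\le1/n$.

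**Step 8: accepted cells.** Let $N$ be accepted. Put $t^{(0)}=t^*+\delta$ and $\xi_i=\int_{t^*}^{t^{(0)}}S_i$. Then $Q\xi\in\mathcal C_N(0)$. Let $z$ be given by Lemma 2.2(i), so that $\|z\|_\infty\le\Lambda_h$.

By the sweeping property we can choose successively, for $j=1,\dots,k$, times $t^{(j)}\in[t^{(j-1)},t^{(j-1)}+\lambda_j]$ with
$$\int_{t^*}^{t^{(j)}}\operatorname{Re}W_j=z_j.$$
Put $t^\circ=t^{(k)}$. For $0\le j<k$ we have
$$t^\circ-t^{(j)}\le2\lambda_{j+1}=20/\Lambda_{l_j+4}^2.$$

The component of $\zeta$ matched at time $t^{(j)}$ has speed at most $\Lambda_{l_j+4}$, by (A.4). For $j=0$ the same bound holds for the time component and the input components. So after being matched, each component moves by at most $20/\Lambda_{h+4}$ until time $t^\circ$.

For $|u-t^*|\le\omega$ and $t\in[t^\circ,t^\circ+\omega]$ it follows that
$$\|\zeta(t)-\zeta(u)-(\delta,\xi,z)\|_\infty\le\frac{20}{\Lambda_{h+4}}+2\Lambda\omega\le\frac1{\exp_h(n)}.$$
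Hence $G(\zeta(t)-\zeta(u))\le-1/2$ for these $u$ and $t$. By (A.7) and (A.8), on $[t^\circ,t^\circ+\omega]$ we have
$$H\le-\tfrac12(1-e^{-\Theta/2})E+\Gamma e^{-\Theta/2}E\le-E/3,\qquad\Pi\le-\kappa^2E/3+\Gamma\le-\sqrt E.$$

By (A.9), the variable $\int_0^1q$ is conditionally Gaussian with variance
$$s^2\int_0^1\Big(\int_u^1e^{-\int_u^t\Pi}dt\Big)^2du\ \ge\ s^2(\omega/3)^3e^{2\omega\sqrt E/3}\ \ge\ E^4.$$
For the first inequality, restrict $u$ to the first third and $t$ to the last third of $[t^\circ,t^\circ+\omega]$. The second follows from (A.7).

So $|\int_0^1q|\ge E$ with conditional probability at least $1-1/E$. In that case $\int_0^1q^2\ge E^2$, and (A.10) gives $O(1)\le0$. The payoff is then $1$. Together with Step 1, this proves $f_\mu(x)\ge1-1/n$. ∎

### A.3 Upper bounds

Let $\mu,\mu'$ be quadratic cascades whose coefficients differ by at most $\eta$. Let $x\in[1,2]^d$, $t\le1$, and $\Lambda\ge3$. Let $p'$ be the probability that the solution with drift $\mu'$, started at $x$, leaves $[-\Lambda,\Lambda]^d$ by time $t$. Then the laws of the two solutions at time $t$ have total variation distance at most
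$$2p'+3\eta d^{5/2}\Lambda^2\sqrt t/s.\tag{A.11}$$

To see this, compose both drifts with the projection onto $[-\Lambda,\Lambda]^d$. The truncated drifts are bounded and Lipschitz, and they differ by at most $3\eta d^{5/2}\Lambda^2$ in Euclidean norm. By Girsanov's theorem and Pinsker's inequality, their path laws are at distance at most
$$\Delta:=3\eta d^{5/2}\Lambda^2\sqrt t/(2s).$$
Truncation changes neither path before it leaves the cube. The two exit probabilities are at most $p'$ and $p'+\Delta$. Adding the three terms gives (A.11).

*Proof of Proposition 3.4.* Apply (A.11) with $\mu'=0$, $\eta=K$, $\Lambda=3$, and $\sqrt t=\sqrt\varepsilon/(120Kd^{7/2})$. Kolmogorov's maximal inequality gives $p'\le dt$. By the Markov property, $f_\mu$ is within $\sqrt\varepsilon/4$ on $[1,2]^d$ of
$$\widetilde f(x)=\mathbb E[F(1-t,x+sB(t))].$$
This is a Gaussian average of a $[0,1]$-valued function, so it is Lipschitz with constant $\lambda=d/\sqrt t$.

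Let $\mathcal Y$ be a grid in $[1,2]^d$ with $\ell^1$ covering radius $\sqrt\varepsilon/(8\lambda)$ and $|\mathcal Y|\le(2Kd/\varepsilon)^{Cd}$. The function
$$\psi(x)=\max_{y\in\mathcal Y}\big(\widetilde f(y)-\lambda\|x-y\|_1\big)$$
is within $\sqrt\varepsilon/4$ of $\widetilde f$. It is a ReLU network of size polynomial in $d|\mathcal Y|$, with weights $O(\lambda)$ and an architecture that does not depend on $\mu$. After clipping, its squared error is at most $\varepsilon/2$.

By [2, Corollary 2.10], ERM over a clipped class containing such a function reaches squared error $\varepsilon$ with probability $1-\varrho$. The required number of samples is $1+\ln\varrho^{-1}$ times a polynomial in $\varepsilon^{-1}$, the number of parameters, and the logarithm of the weight bound. ∎

*Proof of Proposition 3.5.* Put $\eta=\varepsilon s/(12d^{5/2}\Lambda^2)$. A quadratic drift has at most $3d^3$ coefficients. So $\mathcal M$ contains an $\eta$-net $\mathcal M'$, in the maximum norm on coefficients, with
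$$\ln|\mathcal M'|\le Cd^3\ln(Kd\Lambda/\varepsilon).$$
Let $\mu\in\mathcal M$, and let $\mu'\in\mathcal M'$ be within distance $\eta$ of it. Integrating (A.11) with $t=1$ over $x$ gives
$$\|f_\mu-f_{\mu'}\|^2\le\mathbb E|f_\mu(X)-f_{\mu'}(X)|\le\varepsilon/2.$$

For the stated $m$, Hoeffding's inequality and a union bound show that, with probability $1-\varrho$, the risk and the empirical risk differ by at most $\varepsilon/4$ throughout $\{f_{\mu'}:\mu'\in\mathcal M'\}$. The risk of $f$ equals $\|f-f_\mu\|^2$ plus a constant. Hence every empirical risk minimizer in this class has squared error at most $\varepsilon$. ∎
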